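# The potential selected by the entropic approximation of a cost with a jump

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropic optimal transport from a measure on $\mathbb R^d$ to itself, for costs that vanish along a partial order and jump to a positive value outside it. The limit dual problem has an infinite-dimensional set of solutions. We expand the entropic cost up to $o(\varepsilon)$ and show that the regularization selects solutions that maximize a concave functional of their gradient. For costs with values $0$ and $1$ the selected potential is unique and uniformly distributed. On the unit cube with the coordinatewise order it is $\Phi\big(d^{-1/2}\sum_i\Phi^{-1}(x_i)\big)$, where $\Phi$ is the normal distribution function. For different marginals the potentials need not converge, even for smooth densities on an interval.

## 1. Introduction

Let $\mu$ be a probability measure on $\mathbb R^d$, let $c\ge0$ be a bounded Borel cost and let $\varepsilon>0$. We consider the entropic transport problem with equal marginals,
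$$E_\varepsilon:=\min_{\gamma\in\Pi(\mu,\mu)}\int c\,d\gamma+\varepsilon\,\mathcal H(\gamma|\mu\otimes\mu).\tag{EOT}$$
Here $\mathcal H(\gamma|\lambda)=\int\log\frac{d\gamma}{d\lambda}\,d\gamma$ if $\gamma\ll\lambda$, and $+\infty$ otherwise. The dual problem can be written as
$$E_\varepsilon=\max_{u\text{ bounded Borel}}\int(u+u^{c,\varepsilon})\,d\mu,\qquad u^{c,\varepsilon}(y):=-\varepsilon\log\int e^{\frac{u(x)-c(x,y)}\varepsilon}d\mu(x).\tag{D}$$
We recall the following facts, which also hold for different marginals (see [10, 17]). The system
$$v_\varepsilon=u_\varepsilon^{c,\varepsilon},\qquad u_\varepsilon(x)=-\varepsilon\log\int e^{\frac{v_\varepsilon(y)-c(x,y)}\varepsilon}d\mu(y)\tag{1.1}$$
has a bounded solution, unique up to $(u,v)\mapsto(u+a,v-a)$. The function $u_\varepsilon$ solves (D), and the unique minimizer of (EOT) is $\gamma_\varepsilon=e^{(u_\varepsilon\oplus v_\varepsilon-c)/\varepsilon}\mu\otimes\mu$. We use (1.1) to define the potentials at every point, and we normalize them by $\int u_\varepsilon\,d\mu=\frac12$.

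On finite spaces the potentials converge as $\varepsilon\to0$, even when the limit problem has many solutions [9]. For continuous integrable costs they converge along subsequences to Kantorovich potentials [18]. Discontinuous costs were considered by Brizzi, De Pascale and Kausamo [5, Proposition 4.1] and, under weaker integrability assumptions, by Brannan and Gerolin [3]. They show that the potentials converge weakly, along subsequences, to solutions of
$$\max\Big\{\int u\,d\mu+\int v\,d\mu\ :\ u(x)+v(y)\le c(x,y)\ \ \mu\otimes\mu\text{-a.e.}\Big\}.\tag{1.2}$$

The model discontinuous cost of [5, Example 4.3] takes one value below the diagonal of $[0,1]^2$ and another value above it. Up to a null set, an affine change and an exchange of the variables, it is $\mathbf 1_{\{x>y\}}$. For this cost every nondecreasing $\tau:[0,1]\to[0,1]$ gives a solution $(\tau,-\tau)$ of (1.2), so the results above say little about the limit. We ask which of these solutions is selected, and how fast $E_\varepsilon$ converges, when the order of the line is replaced by a partial order on $\mathbb R^d$.

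We write $x\preceq y$ if $c(x,y)=0$. A cone is *proper* if it is closed and convex, has nonempty interior and contains no line. Our assumptions on the cost are the following.

- **(A1)** $c$ takes values in $\{0\}\cup[b_0,b_1]$, with $0<b_0\le b_1<\infty$. Moreover $c(x',y')\le c(x,y)$ whenever $x'\preceq x$ and $y\preceq y'$.
- **(A2)** There are proper cones $K_0\subset K_1$ such that $y-x\in K_0\Rightarrow x\preceq y\Rightarrow y-x\in K_1$.

These make $\preceq$ a partial order. Let $\mathcal O$ be the open set of pairs $(y,z)$ for which there is $r>0$ such that $y'-\varepsilon z'\preceq y'$ whenever $|y'-y|<r$, $|z'-z|<r$ and $0<\varepsilon<r$. Its sections $K(y):=\{z:(y,z)\in\mathcal O\}$ are open cones with $\operatorname{int}K_0\subset K(y)\subset K_1$. We require that they describe the order at small scales:

- **(A3)** For a.e. $(y,z)\notin\mathcal O$, we have $y-\varepsilon z\not\preceq y$ for all small $\varepsilon>0$.

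On the marginal we assume, unless otherwise stated, that
$$\mu=\rho\,dx,\qquad\int\big(|\log\rho(x)|+\log(1+|x|)\big)\,d\mu(x)<\infty.\tag{A4}$$
No regularity or lower bound is required of $\rho$.

**Example 1.1.** The following costs satisfy (A1)–(A3).

1. $c(x,y)=\mathbf 1_{\{y-x\notin K\}}$, for a proper cone $K$. Here $K(y)=\operatorname{int}K$.
2. $c(x,y)=\#\{i:x_i>y_i\}$, or any nondecreasing function of the set $\{i:x_i>y_i\}$ that vanishes exactly on the empty set.
3. Let $\Gamma(x)$ be a continuous field of proper cones between $K_0$ and $K_1$, for instance the future cones of a Lorentzian metric. Set $c(x,y)=0$ if a Lipschitz curve with $\dot\sigma\in\Gamma(\sigma)$ a.e. leads from $x$ to $y$, and $c(x,y)=1$ otherwise. Such a curve has length at most $C|y-x|$. Hence $\preceq$ is closed, and $y-\varepsilon z\preceq y$ along a sequence $\varepsilon\to0$ forces $z\in\Gamma(y)$. Using segments for the converse, one finds $K(y)=\operatorname{int}\Gamma(y)$.

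We call $\tau:\mathbb R^d\to\mathbb R$ *monotone* if it is bounded, Borel and $\tau(x)\le\tau(y)$ for $x\preceq y$. The solutions of (1.2) are the pairs $(\tau,-\tau)$ with $\tau$ in the convex set
$$\mathcal T:=\{\tau\text{ monotone}\ :\ \tau(x)-\tau(y)\le c(x,y)\ \ \mu\otimes\mu\text{-a.e.}\}$$
(see Remark 3.4). Monotone functions are differentiable a.e., and we define
$$\mathcal J(\tau):=\int\big(\psi(y,\nabla\tau(y))-\log\rho(y)\big)\,d\mu(y),\qquad\psi(y,p):=-\log\int_{K(y)}e^{-p\cdot z}dz.\tag{1.3}$$
The last integral is the Koszul–Vinberg characteristic function of the cone (see [12]). For the positive orthant, $\psi(p)=\sum_i\log p_i$.

Our main result (Theorem 3.3) is the expansion
$$E_\varepsilon=\varepsilon d\log\frac1\varepsilon+\varepsilon\max_{\mathcal T}\mathcal J+o(\varepsilon),$$
together with the strong convergence of the potentials, along subsequences, to maximizers of $\mathcal J$. We also find the limit in total variation of the plans at scale $\varepsilon$, and show that $\int c\,d\gamma_\varepsilon\sim\varepsilon d$ (Theorem 3.5).

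We then prove that the maximizer is unique, so that the whole family converges, in two cases. The first is that of costs with values $0$ and $1$, where $\tau_\sharp\mu$ turns out to be the uniform law on $[0,1]$ (Theorem 4.1). The second is that of translation invariant costs and regular densities (Theorem 4.2). For Gaussian and product marginals the solution for the cost of Example 1.1(1) is explicit. In particular, for the Lebesgue measure on $[0,1]^d$ and the coordinatewise order,
$$u_\varepsilon(x)\to\Phi\Big(\frac{\Phi^{-1}(x_1)+\dots+\Phi^{-1}(x_d)}{\sqrt d}\Big),\qquad E_\varepsilon=\varepsilon d\log\frac1{\varepsilon\sqrt d}+o(\varepsilon),$$
where $\Phi$ is the standard normal distribution function (Corollary 5.2). This limit is known in statistics as Stouffer's rule for combining $p$-values [21]. Section 6 shows that the equality of the marginals cannot simply be dropped.

Expansions of the entropic cost are known for continuous costs; see [7, 20] and the recent papers [6, 16]. The selection results for the distance cost [2, 11, 14, 19] and for non-degenerate costs [16] concern plans, as does the counterexample [13]. In [16] the expansion is obtained by Laplace's method around a fixed pair of Kantorovich potentials. Here the outcome of Laplace's method depends on the pair, and this dependence produces the selection. To our knowledge, for the costs above only the convergence of the values and the subsequential convergence of [3, 5] were available.

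We work on the dual problem, so we never have to construct plans with exact marginals. The main difficulty is that the rescaled dual integrand is a priori of size $1/\varepsilon$, so a set of measure $\varepsilon$ could change the limit. This is excluded in Section 2 by a counting argument for chains. Facts on monotone functions and on $\psi$ are collected in the appendices.

## 2. Uniform bounds on the $(c,\varepsilon)$-transforms

Throughout, $C$ denotes a constant independent of $\varepsilon$ which may change from line to line.

**Lemma 2.1.** *The potentials $u_\varepsilon$ are monotone, and $u_\varepsilon,v_\varepsilon$ are bounded uniformly in $\varepsilon$.*

*Proof.* By (A1), each function $c(\cdot,y)$ is monotone and has oscillation at most $b_1$. By (1.1), $u_\varepsilon$ inherits both properties. The normalization gives $|u_\varepsilon|\le b_1+1$, and then $|v_\varepsilon|\le2b_1+1$. ∎

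For a bounded Borel function $u$ we set
$$\delta_\varepsilon u(y,z):=\frac{u(y)-u(y-\varepsilon z)}\varepsilon,$$
$$W_\varepsilon[u](y):=-\log\int e^{-\delta_\varepsilon u(y,z)-c(y-\varepsilon z,y)/\varepsilon}\rho(y-\varepsilon z)\,dz,\tag{2.1}$$
and $\mathcal J_\varepsilon(u):=\int W_\varepsilon[u]\,d\mu$. The change of variables $x=y-\varepsilon z$ gives
$$u+u^{c,\varepsilon}=\varepsilon d\log\tfrac1\varepsilon+\varepsilon W_\varepsilon[u].\tag{2.2}$$
Therefore $u_\varepsilon$ maximizes $\mathcal J_\varepsilon$ and
$$E_\varepsilon=\varepsilon d\log\tfrac1\varepsilon+\varepsilon\mathcal J_\varepsilon(u_\varepsilon).\tag{2.3}$$
We denote by $\pi_\varepsilon[u](y,\cdot)$ the integrand in (2.1), normalized to be a probability density. Under $\gamma_\varepsilon$, the conditional density of $(y-x)/\varepsilon$ given $y$ is $\pi_\varepsilon[u_\varepsilon](y,\cdot)$.

The next lemma says that a set with few comparable pairs is small. It uses the classical decomposition of a grid into diagonal chains.

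**Lemma 2.2.** *Let $R,N\ge1$ and $0<r\le1$. Let $A\subset B_R(0)\cap\{\rho\le N\}$ be a Borel set such that $\mu(A\cap(y-K_0))\le r^d$ for every $y\in A$. Then $\mu(A)\le CNR^{d-1}r$, where $C$ depends only on $K_0$.*

*Proof.* We use coordinates with respect to a basis contained in $K_0$. Consider the cubes $Q_j=r(j+[0,1)^d)$, $j\in\mathbb Z^d$, and group them into the strings $\{Q_{j+n(1,\dots,1)}\}_{n\in\mathbb Z}$. At most $C(R/r)^{d-1}$ strings meet $B_R(0)$.

In a string that meets $A$, take the highest cube that meets $A$ and a point $y\in A$ in it. All lower cubes of the string lie in $y-K_0$. Hence the part of $A$ in this string has $\mu$-measure at most $r^d+CNr^d$. We conclude by summing over the strings. ∎

**Proposition 2.3.** *For every $M>0$, the family of positive parts $\{W_\varepsilon[u]^+:0<\varepsilon\le1,\ |u|\le M\}$ is uniformly integrable with respect to $\mu$.*

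*Proof.* Let $t\ge0$, $R=N=e^{t/(2d^2)}$ and
$$A:=\{W_\varepsilon[u]>t+1\}\cap B_R(0)\cap\{\rho\le N\}.$$
Split $A$ into at most $(2M+1)/\varepsilon$ Borel sets $A_n$, on each of which $u$ oscillates by at most $\varepsilon$. For $y\in A_n$, keeping in (2.1) only the points $y-\varepsilon z\in A_n\cap(y-K_0)$, we get
$$e^{-t-1}>e^{-W_\varepsilon[u](y)}\ge e^{-1}\varepsilon^{-d}\mu(A_n\cap(y-K_0)).$$
Thus Lemma 2.2 applies to $A_n$ with $r=\varepsilon e^{-t/d}$. Summing over $n$ gives $\mu(A)\le Ce^{-t/(2d)}$, and so
$$\mu(W_\varepsilon[u]>t+1)\le Ce^{-\frac t{2d}}+\mu\big(\log\rho>\tfrac t{2d^2}\big)+\mu\big(\log|y|\ge\tfrac t{2d^2}\big).$$
The right-hand side does not depend on $\varepsilon$ or $u$, and it is integrable in $t$ by (A4). ∎

## 3. The limit as $\varepsilon\to0$

### 3.1. The dual problem

By Lemma B.1, for monotone $\tau$ the positive part of the integrand in (1.3) is integrable, so $\mathcal J(\tau)\in[-\infty,+\infty)$. If $\mathcal J(\tau)>-\infty$, then
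$$q_\tau(y,z):=\mathbf 1_{K(y)}(z)\,e^{\psi(y,\nabla\tau(y))-z\cdot\nabla\tau(y)}$$
is a probability density in $z$ for $\mu$-a.e. $y$. We write $\|\cdot\|$ for the norm of $L^1(dz)$.

**Proposition 3.1.** *Let $\varepsilon_k\to0$ and let $u_k$ be uniformly bounded monotone functions converging a.e. to a monotone $\tau$. Then*
$$\limsup_k\mathcal J_{\varepsilon_k}(u_k)\le\mathcal J(\tau).$$
*If moreover $\mathcal J_{\varepsilon_k}(u_k)\to\mathcal J(\tau)>-\infty$, then $\int\|\pi_{\varepsilon_k}[u_k]-q_\tau\|\,d\mu\to0$.*

*Proof.* We write $\delta_k,W_k,\pi_k$ for the objects associated with $(\varepsilon_k,u_k)$.

*Step 1: a test kernel.* Let $S_n$ be compact sets increasing to $\mathcal O$, and let
$$\varphi_n(y):=\int\mathbf 1_{S_n}(y,z)e^{-z\cdot\nabla\tau(y)}dz,\qquad\psi_n:=-\log\varphi_n.$$
Then $\psi_n(y)$ decreases to $\psi(y,\nabla\tau(y))$.

Fix $\sigma>0$. The singular part $D^s\tau$ of the derivative of $\tau$ is carried by a $\mu$-null set. By Lusin's theorem there is therefore a compact set $Y$ with $\mu(Y^c)<\sigma$ and $|D^s\tau|(Y)=0$, on which $\rho$ is positive and the restrictions of $\rho$, $\nabla\tau$ and all the $\varphi_n$ are continuous. By compactness, $\varphi_n>0$ on $Y$ for all large $n$. For such an $n$ set
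$$S:=S_n\cap(Y\times\mathbb R^d),\qquad q^n(y,z):=\mathbf 1_S(y,z)\,e^{\psi_n(y)-z\cdot\nabla\tau(y)}.$$

Since $S$ is compact in $\mathcal O$, it has an open neighbourhood $V$ on which $y-\varepsilon_kz\preceq y$ for all large $k$. For these $k$ we have $c(y-\varepsilon_kz,y)=0$ and $\delta_k\ge0$ on $V$. For $\chi\in C_c^\infty(V)$,
$$\iint\chi\,\delta_k\,dy\,dz=\iint u_k(y)\frac{\chi(y,z)-\chi(y+\varepsilon_kz,z)}{\varepsilon_k}\,dy\,dz\to-\iint\tau\,z\cdot\nabla_y\chi\,dy\,dz.$$
So the nonnegative measures $\delta_k\,dy\,dz$ converge vaguely on $V$ to $z\cdot D\tau(dy)\,dz$. The function $\rho q^n$ is nonnegative, upper semicontinuous and compactly supported in $V$. Since $|D^s\tau|(Y)=0$, we obtain
$$\limsup_k\int_Y\int q^n\delta_k\,dz\,d\mu\le\int_Y\int q^n\,z\cdot\nabla\tau\,dz\,d\mu.\tag{3.1}$$

*Step 2: adapting the kernel to the density.* For $y\in Y$ let
$$w_k(y,z):=\min\Big\{1,\frac{\rho(y-\varepsilon_kz)}{\rho(y)}\Big\},\qquad Z_k(y):=\int q^nw_k\,dz\le1.$$
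The kernel $q^n$ is bounded with compact support, and translations are continuous in $L^1$. Hence $\int_Y(1-Z_k)\,d\mu\to0$. We can thus choose $\theta_k\to1$, $0<\theta_k<1$, such that $Y_k:=\{y\in Y:Z_k(y)\ge\theta_k\}$ satisfies $\mu(Y\setminus Y_k)\to0$. For $y\in Y_k$, the probability density $\tilde q_k:=q^nw_k/Z_k$ satisfies
$$\tilde q_k\le q^n/\theta_k,\qquad\|\tilde q_k-q^n\|\le2(1-\theta_k).\tag{3.2}$$

For large $k$, where $\tilde q_k>0$ we have $\pi_k=e^{W_k-\delta_k}\rho(y-\varepsilon_kz)>0$, and therefore
$$\log\frac{\tilde q_k}{\pi_k}\le\psi_n(y)-\log\rho(y)-\log\theta_k+\delta_k-z\cdot\nabla\tau(y)-W_k(y).$$
We integrate against $\tilde q_k$ and use Pinsker's inequality. This gives, on $Y_k$,
$$W_k+\tfrac12\|\pi_k-\tilde q_k\|^2\le\psi_n-\log\rho-\log\theta_k+\int\tilde q_k\,(\delta_k-z\cdot\nabla\tau)\,dz.\tag{3.3}$$

*Step 3: conclusion.* On $S$, the function $\delta_k$ is nonnegative and $z\cdot\nabla\tau$ is bounded. By (3.1) and (3.2), the integral over $Y_k$ of the last term of (3.3) thus has nonpositive upper limit.

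For large $k$ we have $\mu(Y_k^c)<\sigma$. Proposition 2.3 then gives $\int_{Y_k^c}W_k\,d\mu\le m(\sigma)$, where $m$ depends neither on $k$ nor on $n$, and $m(\sigma)\to0$ as $\sigma\to0$. Hence
$$\limsup_k\Big(\mathcal J_{\varepsilon_k}(u_k)+\frac12\int_Y\|\pi_k-q^n\|^2d\mu\Big)\le\int_Y(\psi_n-\log\rho)\,d\mu+m(\sigma).\tag{3.4}$$
Drop the squared norm and let $n\to\infty$, by monotone convergence. Then let $\sigma=2^{-j}\to0$, so that $\mathbf 1_Y\to1$ $\mu$-a.e., and apply Fatou's lemma. This proves the first claim.

If $\mathcal J(\tau)>-\infty$, then $\|q^n-q_\tau\|\to0$ for $\mu$-a.e. $y\in Y$. All the norms involved are at most $2$, so the same two limits in (3.4) give
$$\limsup_k\Big(\mathcal J_{\varepsilon_k}(u_k)+\frac12\int\|\pi_k-q_\tau\|^2d\mu\Big)\le\mathcal J(\tau).$$
The second claim follows. ∎

For the opposite inequality we need a strictly monotone function. Fix $\omega\in\mathbb R^d$ with $\omega\cdot z\ge|z|$ on $K_1$, and let
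$$\ell(x):=\frac{b_0}8\arctan(\omega\cdot x).$$
This function is monotone with oscillation less than $b_0/2$, so $\ell\in\mathcal T$. By (A2) and Lemma B.1,
$$\ell(y)-\ell(x)\ge\frac{\min\{|y-x|,1\}}{C(1+|y|)^2}\ \text{ for }x\preceq y,\qquad\psi(y,\nabla\ell(y))\ge-C\log(2+|y|).\tag{3.5}$$
In particular $\mathcal J(\ell)>-\infty$.

**Proposition 3.2.** *Let $\tau\in\mathcal T$, $0<\theta<1$ and $u:=\theta\tau+(1-\theta)\ell$. Then*
$$\liminf_{\varepsilon\to0}\mathcal J_\varepsilon(u)\ge\mathcal J(\tau)+d\log\theta.$$

*Proof.* For $\mu\otimes\mu$-a.e. pair with $x\not\preceq y$,
$$u(y)-u(x)+c(x,y)\ge(1-\theta)\big(c(x,y)-b_0/2\big)\ge(1-\theta)b_0/2.$$
By (3.5), for all $x\preceq y$ we have $u(y)-u(x)\ge a(y)\min\{|y-x|,1\}$, where $a(y)=a_0(1+|y|)^{-2}$. We may take $0<a_0\le\min\{1,(1-\theta)b_0/2\}$. Hence, for $\mu$-a.e. $y$,
$$e^{-W_\varepsilon[u](y)}\le\varepsilon^{-d}e^{-a(y)/\varepsilon}+\int f_\varepsilon(y,z)\rho(y-\varepsilon z)\,dz,\tag{3.6}$$
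where
$$f_\varepsilon(y,z):=\mathbf 1_{\{y-\varepsilon z\preceq y,\ |z|\le1/\varepsilon\}}\,e^{-\delta_\varepsilon u(y,z)}\le e^{-a(y)|z|}.$$

By (A3) and Lemma A.1, $f_\varepsilon\to\mathbf 1_{K(y)}(z)e^{-z\cdot\nabla u(y)}$ for a.e. $(y,z)$. At a Lebesgue point $y$ of $\rho$, the means of $|\rho-\rho(y)|$ over the balls centred at $y$ are bounded and vanish with the radius. Writing $e^{-a|z|}=\int_{|z|}^\infty ae^{-as}ds$, we deduce that
$$\int e^{-a(y)|z|}\,|\rho(y-\varepsilon z)-\rho(y)|\,dz\to0.$$
By dominated convergence in (3.6) and Lemma B.1, we therefore have $\mu$-a.e.
$$\liminf_{\varepsilon\to0}W_\varepsilon[u]\ge\psi(y,\nabla u)-\log\rho\ge\psi(y,\nabla\tau)-\log\rho+d\log\theta.$$

To apply Fatou's lemma, it remains to show that the negative parts $W_\varepsilon[u]^-$ are uniformly integrable. Let $\rho_\varepsilon(y):=\int(1+|z|)^{-d-1}\rho(y-\varepsilon z)\,dz$. The right-hand side of (3.6) is at most $Ca^{-d-1}(1+\rho_\varepsilon)$, so
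$$W_\varepsilon[u]^-\le C\log(2+|y|)+\log(1+\rho)+\log(1+\rho_\varepsilon/\rho).$$
The first two terms are integrable by (A4). The last is uniformly integrable because $\int(\rho_\varepsilon/\rho)\,d\mu\le\int\rho_\varepsilon\,dy=C$. ∎

**Theorem 3.3.** *Assume (A1)–(A4). Then $\Lambda:=\max_{\mathcal T}\mathcal J$ is attained and finite, and*
$$E_\varepsilon=\varepsilon d\log\frac1\varepsilon+\varepsilon\Lambda+o(\varepsilon).$$
*Every sequence $\varepsilon_k\to0$ has a subsequence along which $(u_{\varepsilon_k},v_{\varepsilon_k})\to(\tau,-\tau)$ in $L^1_\mu\times L^1_\mu$, where $\tau$ maximizes $\mathcal J$ on $\mathcal T$. All maximizers have the same gradient $\mu$-a.e.*

*Proof.* Let $\Lambda:=\sup_{\mathcal T}\mathcal J\ge\mathcal J(\ell)>-\infty$. By Lemmas 2.1 and A.1, along a subsequence $u_{\varepsilon_k}$ converges a.e., and hence in $L^1_\mu$, to a monotone $\tau$.

Since $\int(u_\varepsilon+v_\varepsilon)\,d\mu=E_\varepsilon\ge0$, formula (2.2) and Proposition 2.3 give, for $\varepsilon\le1$,
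$$\int|u_\varepsilon+v_\varepsilon|\,d\mu\le2\int(u_\varepsilon+v_\varepsilon)^+d\mu\le2\varepsilon d\log\tfrac1\varepsilon+C\varepsilon.$$
Thus $v_{\varepsilon_k}\to-\tau$ in $L^1_\mu$, and $\mu$-a.e. after a further extraction. The densities of $\gamma_{\varepsilon_k}$ have integral one and tend to $+\infty$ a.e. on $\{\tau(x)-\tau(y)>c(x,y)\}$. By Fatou's lemma this set is $\mu\otimes\mu$-null, that is, $\tau\in\mathcal T$.

Since $u_\varepsilon$ maximizes $\mathcal J_\varepsilon$, Proposition 3.2 with $\theta\to1$ and Proposition 3.1 give
$$\Lambda\le\liminf_k\mathcal J_{\varepsilon_k}(u_{\varepsilon_k})\le\limsup_k\mathcal J_{\varepsilon_k}(u_{\varepsilon_k})\le\mathcal J(\tau)\le\Lambda.$$
So $\tau$ is a maximizer and $\Lambda$ is finite. The sequence $\varepsilon_k$ was arbitrary, hence $\mathcal J_\varepsilon(u_\varepsilon)\to\Lambda$, and the expansion follows from (2.3). The last statement follows from the convexity of $\mathcal T$ and the strict concavity of $\psi(y,\cdot)$. ∎

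**Remark 3.4.** The set $\mathcal T$ describes all the solutions of (1.2). Indeed, let $(u,v)$ be admissible there. For $\mu$-a.e. $y$ we have $u(x)+v(y)\le0$ for $\mu$-a.e. $x\preceq y$. At points of approximate continuity of $u$ and $\rho$, letting $x\to y$ within $y-K_0$ gives $u(y)+v(y)\le0$.

So the value of (1.2) is $0$, and a solution satisfies $v=-u$. In that case $u$ is essentially bounded, and
$$\tau(y):=\max\{\operatorname{ess\,inf}u,\ \operatorname{ess\,sup}_{x\preceq y}u(x)\},$$
with essential bounds taken with respect to $\mu$, is a monotone representative of $u$.

### 3.2. The primal problem

**Theorem 3.5.** *Assume (A1)–(A4) and let $\tau$ be any maximizer of $\mathcal J$. The law of $\big(y,\frac{y-x}\varepsilon\big)$ under $\gamma_\varepsilon$ converges in total variation to $q_\tau(y,z)\,d\mu(y)\,dz$. Moreover*
$$\int c\,d\gamma_\varepsilon=\varepsilon d+o(\varepsilon),\qquad\mathcal H(\gamma_\varepsilon|\mu\otimes\mu)=d\log\frac1\varepsilon+\Lambda-d+o(1).$$

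*Proof.* The kernel $q_\tau$ does not depend on the maximizer. The first claim then follows from the second part of Proposition 3.1, applied to the subsequences in the proof of Theorem 3.3.

To separate the cost from the entropy we vary the parameter (compare [15] for continuous costs). For $t>0$, using $\gamma_\varepsilon$ as a competitor for $E_{\varepsilon/t}$ gives
$$\frac t\varepsilon E_{\varepsilon/t}-\frac1\varepsilon E_\varepsilon\le\frac{t-1}\varepsilon\int c\,d\gamma_\varepsilon.$$
The left-hand side tends to $d\log t$. Dividing by $t-1$ and letting $t\to1$ from both sides, we get $\varepsilon^{-1}\int c\,d\gamma_\varepsilon\to d$. The formula for the entropy follows by subtraction. ∎

For a cost with values $0$ and $1$, the mass that violates the order is therefore asymptotic to $\varepsilon d$, whatever the order and the marginal.

## 4. Uniqueness of the selected potential

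The functional $\mathcal J$ does not see the singular part of $D\tau$, so strict concavity alone does not determine the maximizer.

**Theorem 4.1.** *Assume (A1)–(A4) and that $c$ takes only the values $0$ and $1$. Then, up to $\mu$-null sets, $\mathcal J$ has exactly one maximizer $\tau\in\mathcal T$ with $\int\tau\,d\mu=\frac12$. The measure $\tau_\sharp\mu$ is the Lebesgue measure on $[0,1]$, and $(u_\varepsilon,v_\varepsilon)\to(\tau,-\tau)$ in $L^1_\mu\times L^1_\mu$ as $\varepsilon\to0$.*

*Proof.* Every monotone function with values in $[0,1]$ belongs to $\mathcal T$. Conversely, an element of $\mathcal T$ has $\mu$-essential oscillation at most $1$. After adding a constant, we may truncate it to $[0,1]$ without changing its values or its gradient $\mu$-a.e.

Let then $\tau$ be a maximizer with values in $[0,1]$. Take $\zeta\in C([0,1])$ with $\int_0^1\zeta=0$. For small $|s|$, the map $g_s(t):=t+s\int_0^t\zeta$ is an increasing bijection of $[0,1]$, so $g_s\circ\tau\in\mathcal T$. By the homogeneity in Lemma B.1,
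$$\mathcal J(g_s\circ\tau)=\mathcal J(\tau)+d\int\log\big(1+s\zeta(\tau)\big)\,d\mu.$$
Differentiating at $s=0$ gives $\int\zeta(\tau)\,d\mu=0$. Hence $\tau_\sharp\mu$ is uniform on $[0,1]$. In particular this holds for every maximizer with mean $\frac12$.

If $\tau_0,\tau_1$ are two such maximizers, so is $(\tau_0+\tau_1)/2$. These three functions have the same law, hence the same norm in $L^2_\mu$. The parallelogram identity gives $\tau_0=\tau_1$ $\mu$-a.e. The convergence follows from Theorem 3.3. ∎

For other costs, $\mathcal T$ need not be stable under reparametrization. When the cost is translation invariant we can instead exclude the singular part.

**Theorem 4.2.** *Assume (A1)–(A4), and let $c(x,y)=h(y-x)$, where $K:=\{h=0\}$ is a proper cone. Suppose that $\rho$ is positive and Lipschitz on $\mathbb R^d$, and that its Lipschitz constant $L(x)$ on $B_1(x)$ satisfies*
$$\int L(x)\big(|\log\rho(x)|+\log(2+|x|)\big)\,dx<\infty.\tag{4.1}$$
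*Then the maximizer $\tau\in\mathcal T$ of $\mathcal J$ with mean $\frac12$ is unique and belongs to $W^{1,1}_{loc}(\mathbb R^d)$. Moreover $(u_\varepsilon,v_\varepsilon)\to(\tau,-\tau)$ in $L^1_\mu\times L^1_\mu$.*

The conditions on $\rho$ hold for finite mixtures of Gaussians. They also hold whenever $\log\rho$ is Lipschitz and (A4) is satisfied.

*Proof.* Here $\psi$ does not depend on $y$, and Lemma B.2 applies. Let $\tau$ be a maximizer and $f:=\psi(\nabla\tau)\in L^1_\mu$. Then $\nabla\tau\in\operatorname{int}K^*$ a.e., where $K^*$ is the dual cone. We show that mollifying $\tau$ at scale $r$ loses $O(r)$, while a singular part would produce a larger gain.

*Step 1: $\int|f|L\,dx<\infty$.* For $\lambda>0$ we have $(\tau+\lambda\ell)/(1+\lambda)\in\mathcal T$, so
$$\int\big(\psi(\nabla\tau+\lambda\nabla\ell)-\psi(\nabla\tau)\big)\,d\mu\le d\log(1+\lambda).$$
The integrand is nonnegative. Dividing by $\lambda$ and using Fatou's lemma, we see that $g_1:=\rho\,\nabla\psi(\nabla\tau)\cdot\nabla\ell\ge0$ satisfies $\int g_1\,dx\le d$.

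By concavity and the identity $\nabla\psi(p)\cdot p=d$, we have $\psi(\rho\nabla\ell)\le f+g_1-d$. Together with (3.5) and (B.1), this gives
$$d\log\rho-C\log(2+|y|)-g_1\le f\le C\big(g_\tau+\log(2+|y|)\big),$$
where $g_\tau\in L^1(dx)$ is defined in Lemma A.1. Since $L$ is bounded, the claim follows from (4.1).

*Step 2: mollification.* Let $\eta_r$, $0<r<1$, be a standard even mollifier supported in $B_r(0)$. Since $c$ is translation invariant and $\rho>0$, the function $\tau_r:=\tau*\eta_r$ belongs to $\mathcal T$. We have $\nabla\tau_r=P_r+Q_r$, where
$$P_r:=\nabla\tau*\eta_r\in\operatorname{int}K^*,\qquad Q_r:=D^s\tau*\eta_r\in K^*.$$
Fix $\xi\in\operatorname{int}K$ and set $a_r:=\xi\cdot P_r>0$ and $s_r:=\xi\cdot Q_r\ge0$. By (B.2) and Jensen's inequality,
$$\psi(\nabla\tau_r)\ge f*\eta_r+\log(1+s_r/a_r).$$
Since $\mathcal J(\tau_r)\le\mathcal J(\tau)$ and $|\rho*\eta_r-\rho|\le rL$, Step 1 yields
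$$\int\log(1+s_r/a_r)\,d\mu\le\int f\,(\rho-\rho*\eta_r)\,dx\le Cr.$$
As $\tau$ is bounded, $s_r\le\xi\cdot\nabla\tau_r\le C/r$. Hence, with $C$ independent of $r$,
$$\int s_r\log(1+s_r/a_r)\,d\mu\le C.\tag{4.2}$$

*Step 3: $D^s\tau=0$.* Let $\lambda>0$ and $\chi\in C_c(\mathbb R^d)$ with $0\le\chi\le1$. We split $\int\chi s_r\,d\mu$ according to whether $s_r\le\lambda a_r$, use (4.2) on the remaining part and let $r\to0$. This gives
$$\int\chi\rho\,d(\xi\cdot D^s\tau)\le\lambda\int\chi\,\xi\cdot\nabla\tau\,d\mu+\frac C{\log(1+\lambda)}.$$
Let $\chi$ decrease to the indicator function of a compact Lebesgue null set, and then let $\lambda\to\infty$. The nonnegative singular measure $\xi\cdot D^s\tau$ vanishes on every such set, so it is zero. Since $\xi\in\operatorname{int}K$ is arbitrary, $D^s\tau=0$.

Thus all maximizers belong to $W^{1,1}_{loc}$. By Theorem 3.3 they have the same gradient a.e., so they differ by constants, and the convergence follows. ∎

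**Example 4.3.** Assumptions (A1)–(A4) alone do not imply that the maximizer is unique. Let $\mu$ be uniform on $[-1,1]$ and $c=\mathbf 1_{\{x>y\}}+2\cdot\mathbf 1_{\{y<0\le x\}}$. A monotone function belongs to $\mathcal T$ when its essential oscillation is at most $1$ on each half of the interval and at most $3$ on the whole interval. By Jensen's inequality, every monotone function equal to $x+a\mathbf 1_{\{x\ge0\}}$ on $[-1,1]$, with $0\le a\le1$, maximizes $\mathcal J(\tau)=\int\log\tau'\,d\mu+\log2$.

## 5. Gaussian and product marginals

In this section $c(x,y)=\mathbf 1_{\{y-x\notin K\}}$ for a proper cone $K$, and $\phi=\Phi'$.

**Theorem 5.1.** *Let $\mu$ be the centred Gaussian measure with invertible covariance matrix $\Sigma$. Let $p$ be the unique maximum point of $\psi(p)-\frac d2\,p\cdot\Sigma p$. Then*
$$u_\varepsilon\to\Phi(p\cdot x)\ \text{ in }L^1_\mu,\qquad\Lambda=\psi(p)+\tfrac12\log\det\Sigma.$$

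*Proof.* The function to be maximized is upper semicontinuous, strictly concave on its domain $\operatorname{int}K^*$, and tends to $-\infty$ at infinity. So $p$ exists, is unique and satisfies $\nabla\psi(p)=d\,\Sigma p$. By Lemma B.2, $\xi:=\Sigma p$ belongs to $K$ and $p\cdot\xi=1$.

Let $\tau_*(x):=\Phi(p\cdot x)\in\mathcal T$, and let $\tau$ be any monotone function with values in $[0,1]$. By homogeneity and concavity of $\psi$,
$$\psi(\nabla\tau)-\psi(\nabla\tau_*)=\psi\Big(\frac{\nabla\tau}{\phi(p\cdot x)}\Big)-\psi(p)\le d\Big(\frac{\xi\cdot\nabla\tau}{\phi(p\cdot x)}-1\Big).$$
If $X$ has law $\mu$, then $p\cdot X$ is standard normal and independent of $X':=X-(p\cdot X)\xi$. Therefore
$$\int\frac{\xi\cdot\nabla\tau}{\phi(p\cdot x)}\,d\mu=\mathbb E\int_{\mathbb R}\frac{\partial}{\partial t}\tau(X'+t\xi)\,dt\le1,$$
because $t\mapsto\tau(X'+t\xi)$ is nondecreasing with values in $[0,1]$. Hence $\mathcal J(\tau)\le\mathcal J(\tau_*)$, and $\tau_*$ is the maximizer of Theorem 4.1.

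The value of $\Lambda$ follows from $\int\log\phi(p\cdot x)\,d\mu=-\frac12\log(2\pi e)$ and $-\int\log\rho\,d\mu=\frac d2\log(2\pi e)+\frac12\log\det\Sigma$. ∎

The next statement does not require (A4).

**Corollary 5.2.** *Let $K=[0,\infty)^d$ and let $\mu$ be a product of atomless probability measures on $\mathbb R$, with distribution functions $F_1,\dots,F_d$. Then*
$$u_\varepsilon\to\Phi\Big(\frac1{\sqrt d}\sum_{i=1}^d\Phi^{-1}(F_i(x_i))\Big)\ \text{ in }L^1_\mu,\qquad E_\varepsilon=\varepsilon d\log\frac1{\varepsilon\sqrt d}+o(\varepsilon).$$
*For the Lebesgue measure on the unit cube, the convergence is locally uniform in $(0,1)^d$.*

*Proof.* The map $T(x):=(\Phi^{-1}(F_i(x_i)))_i$ sends $\mu$ to the standard Gaussian measure, and $c(Tx,Ty)=c(x,y)$ for $\mu\otimes\mu$-a.e. $(x,y)$. So the Gaussian potentials composed with $T$ solve (1.1) $\mu$-a.e., and the two problems have the same value.

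We now apply Theorem 5.1 with $\psi(p)=\sum_i\log p_i$ and $\Sigma=\mathrm{Id}$. It gives $p=d^{-1/2}(1,\dots,1)$ and $\Lambda=-\frac d2\log d$.

For the last claim, $u_\varepsilon(x)$ lies between the means of $u_\varepsilon$ over $x-[0,r]^d$ and over $x+[0,r]^d$, and the limit is continuous in the open cube. ∎

**Remark 5.3.** For a general marginal, consider an open set on which the maximizer is $C^1$ with gradient in $\operatorname{int}K^*$. Compactly supported variations give $\operatorname{div}(\rho\nabla\psi(\nabla\tau))=0$ there. For the orthant this reads $\sum_i\partial_i(\rho/\partial_i\tau)=0$. For the Lorentz cone, $\psi(p)=\frac d2\log(p_1^2-p_2^2-\dots-p_d^2)$ up to a constant. One then obtains, with weight $\rho$, the case of exponent zero of the nonlinear d'Alembert operators used in [4]. We do not address the continuity of the maximizer in general.

## 6. The case of different marginals

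We return to the cost $c=\mathbf 1_{\{x>y\}}$ on the line, now with two marginals $\mu$ and $\nu$ and reference measure $\mu\otimes\nu$. The problem can be solved for each $\varepsilon$, by a computation related to the product-limit formula for truncated data [22].

**Proposition 6.1.** *Let $\mu,\nu$ be atomless, with distribution functions $F,G$, and let $\lambda_0:=\sup(G-F)$. The equation*
$$\int\frac{d\nu}{F-G+\lambda}=\frac1\varepsilon$$
*defines an increasing bijection $\varepsilon\mapsto\lambda_\varepsilon$ from $(0,\infty)$ to $(\lambda_0,\infty)$, and*
$$u_\varepsilon(x)=\varepsilon\int_{-\infty}^x\frac{d\nu}{F-G+\lambda_\varepsilon}+\mathrm{const}.$$
*If $\mu=\nu$, then $u_\varepsilon=F$ and $E_\varepsilon=\varepsilon\log\frac1\varepsilon-\varepsilon\log(1-e^{-1/\varepsilon})$.*

*Proof.* For $\lambda>\lambda_0$ let $V:=F-G+\lambda$ and
$$\alpha(y):=\exp\int_{-\infty}^y\frac{d\mu}V,\qquad\beta(x):=\exp\Big(-\int_{-\infty}^x\frac{d\nu}V\Big).$$
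The chain rule for continuous functions of bounded variation gives $\alpha\beta=V/\lambda$. At $+\infty$ this shows that $\int d\mu/V=\int d\nu/V$.

This common value is continuous and strictly decreasing in $\lambda$, and tends to $0$ as $\lambda\to\infty$. It tends to $+\infty$ as $\lambda\to\lambda_0$. Indeed, it equals $1/\lambda$ if $F=G$, and otherwise it bounds $\log(\sup V/\inf V)$ from above. This proves the first claim.

Let $\lambda=\lambda_\varepsilon$ and $\kappa:=e^{-1/\varepsilon}$, so that $\alpha(+\infty)=1/\kappa$ and $\beta(+\infty)=\kappa$. Since $d\mu/\beta=\lambda\,d\alpha$ and $d\nu/\alpha=-\lambda\,d\beta$, we find
$$\int\frac{e^{-c(x,y)/\varepsilon}}{\beta(x)}\,d\mu(x)=\lambda(1-\kappa)\alpha(y),\qquad\int\frac{e^{-c(x,y)/\varepsilon}}{\alpha(y)}\,d\nu(y)=\lambda(1-\kappa)\beta(x).$$
So $-\varepsilon\log\beta$ and $-\varepsilon\log(\lambda(1-\kappa)\alpha)$ are the entropic potentials. If $\mu=\nu$, then $\lambda=\varepsilon$ and $\alpha\beta=1$, which gives the last claim. ∎

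**Corollary 6.2.** *There is a measure $\mu$ on $[0,1]$, with a $C^\infty$ density between $\frac12$ and $\frac32$, such that for the Lebesgue measure $\nu$ on $[0,1]$ the potentials $u_\varepsilon$ have no weak limit as $\varepsilon\to0$.*

*Proof.* Choose disjoint open intervals $U_n\subset(0,1)$, $n\ge1$, with $\sum_{m>n}|U_m|=o(|U_n|)$. We place them so that they converge to $\frac13$ for even $n$ and to $\frac23$ for odd $n$. Let $U_0$ be the complement in $(0,1)$ of the closure of their union. The sets $U_n$, $n\ge0$, cover $[0,1]$ up to a countable set.

Let $f_n\ge0$ be smooth and positive exactly on $U_n$, with $\|f_n\|_{C^{n+1}}\le2^{-n-2}$. Set $a_0=1$. By dominated convergence we can choose inductively $0<a_n\le1/n$ such that
$$\sum_{m<n}\int_{U_m}\frac{a_n}{a_mf_m+a_n}\,dx\le\frac{|U_n|}n.$$
The function $f:=\sum_na_nf_n$ is smooth, vanishes at $0$ and $1$, and satisfies $|f'|\le\frac12$. For $\mu:=(1+f')\nu$ we have $F-G=f$ and $\lambda_0=0$.

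Let $\varepsilon_n\to0$ be defined by $\lambda_{\varepsilon_n}=a_n$. By Proposition 6.1, $u_{\varepsilon_n}'$ is the probability density on $[0,1]$ proportional to $a_n/(f+a_n)$. The latter function is at least $\frac12$ on $U_n$, and its integral outside $U_n$ is $o(|U_n|)$. Hence, up to additive constants, $u_{\varepsilon_n}$ tends to $\mathbf 1_{\{x>1/3\}}$ along even $n$ and to $\mathbf 1_{\{x>2/3\}}$ along odd $n$. ∎

## Appendix A. Monotone functions

**Lemma A.1.** *A monotone function $\tau$ is differentiable a.e. and belongs to $BV_{loc}(\mathbb R^d)$, with $D\tau=\nabla\tau\,dx+D^s\tau$. The function $g_\tau(y):=|\nabla\tau(y)|(1+|y|)^{-d}$ belongs to $L^1(dx)$. A uniformly bounded sequence of monotone functions has a subsequence that converges a.e. to a monotone function.*

*Proof.* In coordinates given by a basis contained in $K_0$, the function $\tau$ is nondecreasing in each variable. Such functions are Fréchet differentiable a.e., by a theorem of Chabrillac and Crouzeix [8].

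The distributional partial derivatives of $\tau$ are nonnegative measures, and integration along lines gives
$$|D\tau|(B_R(0))\le CR^{d-1}\sup|\tau|.$$
The pointwise gradient is the density of the absolutely continuous part of $D\tau$, by [1, Theorem 3.83]. Summing over dyadic annuli, we get $g_\tau\in L^1$.

Finally, compactness in $BV_{loc}$ provides a subsequence converging a.e., and its pointwise upper limit is monotone. ∎

## Appendix B. Properties of the function $\psi$

**Lemma B.1.** *The function $\psi(y,\cdot)$ is upper semicontinuous, concave, and strictly concave where it is finite. Moreover:*

1. *$\psi(y,tp)=\psi(y,p)+d\log t$ for $t>0$;*
2. *$\psi(y,p+s)\ge\psi(y,p)$ if $s\cdot z\ge0$ on $K(y)$;*
3. *$\psi(y,p)\le d\log|p|+C$, and $\psi(y,\omega)\ge-C$ if $\omega\cdot z\ge|z|$ on $K_1$;*
4. *for monotone $\tau$ we have $\psi(y,\nabla\tau)^+\in L^1_\mu$ and*
$$\psi(y,\nabla\tau(y))\le C\big(g_\tau(y)+\log(2+|y|)\big).\tag{B.1}$$

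*Proof.* Semicontinuity follows from Fatou's lemma. Concavity follows from Hölder's inequality, which is strict for distinct values of $p$ because $K(y)$ is open. Property 1 is a change of variables, and Property 2 is immediate. Property 3 follows from $\operatorname{int}K_0\subset K(y)\subset K_1$.

By Property 3,
$$\psi(y,\nabla\tau)\le C+d\log g_\tau+d^2\log(1+|y|).$$
The bound $\log g_\tau\le g_\tau$ gives (B.1). The bound $\log g_\tau\le g_\tau/\rho+\log\rho$, together with (A4), gives the integrability. ∎

**Lemma B.2.** *Let $K(y)=\operatorname{int}K$ for a proper cone $K$, and let $K^*:=\{p:p\cdot z\ge0\text{ on }K\}$. Then $\psi$ is finite exactly on $\operatorname{int}K^*$. It is smooth there, with $\nabla\psi(p)\in K$ and $\nabla\psi(p)\cdot p=d$. For $p\in\operatorname{int}K^*$, $s\in K^*$ and $\xi\in\operatorname{int}K$,*
$$\psi(p+s)\ge\psi(p)+\log\Big(1+\frac{s\cdot\xi}{p\cdot\xi}\Big).\tag{B.2}$$

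*Proof.* If $p\in\operatorname{int}K^*$, then $e^{-p\cdot z}$ decays exponentially on $K$, locally uniformly in $p$. Otherwise $p\cdot z_0\le0$ for some $z_0\in K\setminus\{0\}$, and the integral diverges on a half-infinite tube in $K$ with direction $z_0$.

The vector $\nabla\psi(p)$ is the barycentre of the density $\mathbf 1_Ke^{\psi(p)-p\cdot z}$, so it lies in $K$. Differentiating Property 1 of Lemma B.1 at $t=1$ gives $\nabla\psi(p)\cdot p=d$.

Every line parallel to $\xi$ meets $K$ in a half-line $\{w+t\xi:t\ge0\}$ with $w\in K$. Since $s\cdot w\ge0$,
$$\int_0^\infty e^{-(p+s)\cdot(w+t\xi)}dt\le\frac{p\cdot\xi}{(p+s)\cdot\xi}\int_0^\infty e^{-p\cdot(w+t\xi)}dt.$$
Integrating over these lines we obtain (B.2). ∎
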